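# KNOWLEDGE GRAPH EMBEDDING: REPRESENTABLE GRAPHS THAT MAXIMUM LIKELIHOOD CANNOT COMPLETE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many dimensions log-loss training needs to complete a knowledge graph that the model can represent exactly, when facts are missing completely at random. We prove that no number of dimensions is enough. There is a sparse graph, representable in dimension 13, on which maximum-likelihood bilinear embeddings recover almost none of the missing facts in any dimension $d\ge13$. The same graph is completed almost perfectly in dimension 13 once the predicted probabilities are capped. The main tool is a construction that turns arbitrary weights on the entries of a matrix into an unweighted graph of constant dimension.

## 1 INTRODUCTION

Knowledge graphs store facts as triples $(head, predicate, tail)$, and they usually lack many facts that are true. Embedding methods fill the gaps by assigning vectors to objects and relations and computing a score for each candidate triple. A common way to learn the vectors is to minimize log-loss, treating every unobserved triple as a negative example.

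Kuželka & Wang (2019) analyzed this procedure when each fact is missing independently with probability $\delta$. Their bound on the number of wrong predictions has an estimation term and an approximation term. The latter depends on the Kullback-Leibler divergence between the distribution of the observed graph and the closest distribution in the model. They point out that a model may represent the true graph, in the sense that a threshold separates true triples from false ones, without representing this distribution. Their "realizable" case therefore assumes that the maximizers of the expected likelihood are already accurate.

This leaves a natural question. Suppose that the true graph is representable in dimension $k$. *How large a dimension does maximum likelihood need to complete it?* With no missing facts, dimension $k$ suffices. For dense graphs, some dimension depending only on $k$, $\delta$ and the target accuracy suffices (Example 1). Knowledge graphs are sparse, however, so errors must be compared with the number of facts. We show that in this regime there may be no sufficient dimension at all.

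**Main Technical Contributions** For every $\delta\in(0,1)$ we construct graphs with one relation that are representable in dimension 13. On the graphs of Theorem 3, maximum likelihood in any dimension from 13 up to a power of $\ln n$, where $n$ is the number of objects, is essentially no better than predicting that every triple is false. This holds for all thresholds, even ones that vary with the query. On the graphs of Theorem 4, it recovers almost none of the missing facts in *any* dimension, for thresholds bounded away from zero. Both results also cover approximate maximizers. Theorem 5 shows that the data are not to blame, since a capped likelihood completes the same graphs. The lifting construction behind the lower bounds (Theorem 1) may be useful elsewhere.

## 2 PRELIMINARIES

### 2.1 KNOWLEDGE GRAPHS

Let $\mathcal O$ be a set of $n$ objects. One relation is enough for our lower bounds, so we omit it from the notation. A triple is then a pair $\tau=(h,t)$ of a head and a tail, and a knowledge graph is a subset of $\mathcal O\times\mathcal O$.

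### 2.2 KNOWLEDGE GRAPH EMBEDDING

An embedding of *dimension* $d$ gives each object a head vector and a tail vector in $\mathbb R^d$, and scores a triple by their inner product. Equivalently, it is a *score matrix* $\Psi\in\mathbb R^{\mathcal O\times\mathcal O}$ of rank at most $d$. We place no bound on the norms. Section 10 discusses other scoring functions.

**Definition 1** (Representable graph). *A graph is representable in dimension $k$ if some matrix of rank at most $k$ is positive on its triples and negative on all other triples.*

**Note on notation.** We write $[N]=\{1,\dots,N\}$ and $\sigma(\psi)=e^\psi/(1+e^\psi)$. The divergence between Bernoulli distributions is $\mathrm{kl}(a\|b)$. The operator, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$.

## 3 LEARNING SETTING

We use the setting of Kuželka & Wang (2019). Fix $\delta\in(0,1)$ and let $p=1-\delta$. The observed graph $\widehat{\mathcal G}$ keeps each triple of the ground-truth graph $\mathcal G^*$ independently with probability $p$. We denote its distribution by $P$ and its indicator matrix by $Y$. The negative log-likelihood of a score matrix is

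$$l(\Psi)=\sum_{\tau\in\mathcal O\times\mathcal O}\ell(Y_\tau,\Psi_\tau),\qquad \ell(y,\psi)=\ln(1+e^\psi)-y\psi\ \ge0 .$$

Let $l_d$ be the infimum of $l$ over matrices of rank at most $d$. It need not be attained.

**Definition 2** ($\gamma$-Maximizer). *A matrix $\Psi$ is a $\gamma$-maximizer in dimension $d$ if it has rank at most $d$ and $l(\Psi)\le l_d+\gamma|\mathcal G^*|$.*

Given thresholds $\lambda_h$, one for each head, we predict $(h,t)$ to be true when $\sigma(\Psi_{ht})\ge\lambda_h$. The set of false positives and false negatives with respect to $\mathcal G^*$ is denoted by $\mathcal F$.

## 4 INTUITION AND SKETCH OF THE ARGUMENT

When $\delta>0$, some true triples are presented as negative examples. Log-loss then penalizes large scores of either sign on the true triples, so a good model must keep those scores bounded. A bounded matrix of low rank cannot follow a sufficiently fine boundary between true and false triples.

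In a dense graph this does little harm, because few triples lie near the boundary. We need a graph in which nearly *all* facts lie there. If we could put arbitrary weights on triples, we would simply make the boundary heavy. But duplicating objects only produces weights of the form $w_hw'_t$, and deleting triples at random destroys representability.

Theorem 1 removes this obstacle. It realizes any weights by a point-plane incidence graph in three dimensions. We apply it to a table with a heavy boundary and show that a good model must give almost the same probability to the triples on both sides (Theorem 2). This yields Theorem 3.

For Theorem 4 we combine many such graphs, built at very different scales. Whatever the dimension, every scale but one is either too fine to be resolved or small enough to be memorized. A model that memorizes the observed graph predicts the missing facts to be false.

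## 5 FROM WEIGHTED TABLES TO UNWEIGHTED GRAPHS

Let $A$ and $B$ be finite sets of integers, indexing the rows and columns of a table. Give each cell $(i,j)$ an integer $q_{ij}\ge2$. Let $\Omega=\prod_{i,j}[q_{ij}]$ be the set of all ways to fill in the table.

**Definition 3** (Lift). *For $\omega\in\Omega$, let $h_i(\omega)$ be the array $\omega$ with row $i$ erased, labeled by $i$. Let $t_j(\omega)$ be $\omega$ with column $j$ erased, labeled by $j$. These are the heads of type $i$ and the tails of type $j$, and we regard heads and tails as distinct objects. Put*

$$I_{ij}=\{(h_i(\omega),t_j(\omega)):\omega\in\Omega\},\qquad I=\bigcup_{i,j}I_{ij}.$$

*We say that the triples in $I_{ij}$ lie over the cell $(i,j)$.*

**Theorem 1.** *The lift has the following properties.*

1. *For every function $F:I\to\mathbb R$,*
$$\sum_{\tau\in I}F(\tau)=\sum_{\omega\in\Omega}\sum_{i,j}\frac1{q_{ij}}F\big(h_i(\omega),t_j(\omega)\big).$$
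2. *Each head of type $i$ belongs to exactly $\prod_{b\ne j}q_{ib}$ triples of $I_{ij}$.*
3. *There are real numbers $u_0(h),u_1(h),v_0(t),v_1(t)$ such that a head $h$ of type $i$ and a tail $t$ of type $j$ satisfy $(h,t)\in I$ if and only if*
$$u_0(h)-j\,u_1(h)-v_0(t)+i\,v_1(t)=0 .$$

Each $\omega$ selects a submatrix of $\Psi$ indexed by $A\times B$, whose rank is at most that of $\Psi$. By property 1, the unweighted loss on $I$ is a sum of weighted losses of these submatrices, with the arbitrary weights $1/q_{ij}$. By property 3, the dimension needed to describe $I$ does not depend on the table.

## 6 A TABLE WITH A HEAVY BOUNDARY

Let $N,K,J\ge2$ be integers. The rows of our table are the pairs $(x,x')\in[N]\times[N^2]$, numbered by $i=x+Nx'$. The columns, numbered arbitrarily, are the integer tuples $(y,y',s)$ with $y\in[N]$, $-N^2<y'\le3N^2$ and $s\in\{1,2\}$. We call $s$ the *class* of the column. There are $N^3$ rows and $8N^3$ columns.

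Put $z=xy+x'-y'$. A cell is a *hole* if $1\le z\le N$, a *rim* cell if $-N<z\le0$, and a *background* cell otherwise. In each class, every row has exactly $N^2$ holes and $N^2$ rim cells, because $y$ and $z$ determine a value of $y'$ in the allowed range. Every column has at most $N^2$ of each.

We assign the weights $w_{ij}$ below and lift the table with the integers $q_{ij}=6K/w_{ij}$. The last column follows from Theorem 1, with $m=N^5|\Omega|/(6K)$.

| Cells | Weight | In $\mathcal G^*$? | Triples lying over these cells |
|---|---|---|---|
| class 1 rim | $1/K$ | yes | $m/K$ |
| class 1 holes | $1$ | no | $m$ |
| class 2 rim | $1$ | yes | $m$ |
| class 2 holes | $3K$ | no | $3Km$ |
| background | $1/(8NJ)$ | yes | at most $m/J$ |

**Definition 4** (Gadget). *The gadget with parameters $N,K,J$ is the graph whose objects are the heads and tails of this lift, and whose triples are those lying over rim or background cells. We call $m$ its unit.*

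## 7 WHAT THE LIKELIHOOD FORCES

Put $K_1=K$ and $K_2=3K$, and define

$$\pi_s=\frac p{1+K_s},\qquad \theta_s=\sigma^{-1}(\pi_s),\qquad \kappa=\frac{\pi_2^2}8 .$$

Here $\pi_s$ is the expected fraction of observed triples over the rim and holes of class $s$ taken together. The *baseline* gives the score $\theta_s$ to every triple of $I$ in class $s$, whether true or false. Its loss on $I$ is

$$l^\circ=\sum_{\tau\in I}\ell(Y_\tau,\theta_{s(\tau)}).$$

Let $\mathcal B(\Psi)$ be the set of triples over rim cells or holes for which $|\sigma(\Psi_\tau)-\pi_{s(\tau)}|\ge\pi_{s(\tau)}/4$. The next theorem says that a low-rank model must pay for each such departure from the baseline.

**Theorem 2.** *For all $\delta,\eta\in(0,1)$ and $K\ge2$ there are an integer $J\ge K$ and a constant $C$ with the following property. Let $d\ge1$ and $N\ge Cd^{10}$, and let $\mathcal G^*$ be the gadget with parameters $N,K,J$. Then there is a function $\xi\ge0$ of $\widehat{\mathcal G}$, with $\mathbb E[\xi]\le\eta$, such that every $\Psi$ of rank at most $d$ satisfies*

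$$\sum_{\tau\in I}\ell(Y_\tau,\Psi_\tau)\ \ge\ l^\circ+\kappa|\mathcal B(\Psi)|-\xi m .$$

## 8 COMBINING THE PIECES

Matrices of rank 10 can follow the baseline on $I$ while sending all other scores to $-\infty$ (Lemma 14). A maximizer must therefore stay close to the baseline. A low threshold then accepts the holes of class 1, and a high threshold rejects the rim of class 2.

**Theorem 3.** *For all $\delta,\varepsilon\in(0,1)$ there is $\gamma>0$ such that, for infinitely many $n$, some graph $\mathcal G^*$ on $n$ objects has the following properties.*

1. *It is representable in dimension 13, and $|\mathcal G^*|\ge n\exp((\ln n)^{1/3})$.*
2. *With probability at least $1-\varepsilon$, every $\Psi$ of rank at most $(\ln n)^{1/61}$ with $l(\Psi)\le l_{13}+\gamma|\mathcal G^*|$ satisfies, for every choice of thresholds,*
$$|\mathcal F|\ge(1-\varepsilon)|\mathcal G^*| .$$

The theorem covers every $\gamma$-maximizer in every dimension $13\le d\le(\ln n)^{1/61}$. For comparison, predicting that all triples are false makes $|\mathcal G^*|$ errors. Since the thresholds may depend on the head, no way of cutting off the ranked lists of tails does appreciably better. The next theorem removes the restriction on the dimension.

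**Theorem 4.** *For all $\delta,\varepsilon\in(0,1)$ there is $\gamma>0$ such that, for every $\alpha$, some graph $\mathcal G^*$ has the following properties.*

1. *It is representable in dimension 13, and $|\mathcal G^*|\ge\alpha|\mathcal O|$.*
2. *With probability at least $1-\varepsilon$, for every $d\ge13$ and every $\gamma$-maximizer $\Psi$ in dimension $d$,*
$$\big|\{\tau\in\mathcal G^*\setminus\widehat{\mathcal G}:\ \sigma(\Psi_\tau)\ge\varepsilon\}\big|\le\varepsilon|\mathcal G^*| .$$

About $\delta|\mathcal G^*|$ facts are missing. For $\varepsilon\ll\delta$, almost none of them is recovered at any threshold of at least $\varepsilon$. The statement holds for all $d$ simultaneously, so choosing the dimension by validation does not help.

**Remark 1.** *Some lower limit on the threshold is necessary in Theorem 4. In dimension $n$, give the score $L$ to observed triples, $-L$ to missing ones and $-2L$ to false ones. For large $L$ this is a $\gamma$-maximizer, and an exponentially small threshold makes it exact.*

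## 9 THE "CAPPED" CASE

We now show that these graphs can be learned. Let the link $\phi$ be either $\sigma$ or the *capped* link $\min\{\sigma,p\}$. Let $Q_\Psi$ be the distribution that includes each triple independently with probability $\phi(\Psi_\tau)$, and put

$$KL_d=\inf_{\operatorname{rank}\Psi\le d}KL(P\|Q_\Psi).$$

**Theorem 5.** *Let $\mathcal G^*$ be any graph. Suppose that $\widehat\Psi$ has rank at most $d$ and maximizes $\ln Q_\Psi(\widehat{\mathcal G})$ over such matrices up to an additive error of 1. Predict $\tau$ to be true when $\phi(\widehat\Psi_\tau)\ge p/2$. Then, for an absolute constant $C_0$,*

$$\mathbb E|\mathcal F|\le\frac{C_0}p\left(dn\ln\Big(2+\frac{|\mathcal G^*|}{dn}\Big)+KL_d\right).$$

*If $\phi$ is the capped link and $\mathcal G^*$ is representable in dimension $d$, then $KL_d=0$.*

On the graphs of Theorems 3 and 4, the capped model in dimension 13 thus makes $O(|\mathcal G^*|\ln\alpha/(p\alpha))$ errors in expectation, where $\alpha=|\mathcal G^*|/n$. This is a vanishing fraction of the facts as $\alpha$ grows. For the uncapped link, the theorem shows that the failure in Theorem 3 comes from the approximation term. The next example shows that sparsity is needed.

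**Example 1.** *Let $\phi=\sigma$, let $\mathcal G^*$ be representable in dimension $k$, and let $0<\rho\le1/2$. The rows of $\mathcal G^*$ form a set family of VC dimension at most $k$. By Lemma 10, changing at most $\rho n^2$ triples gives a graph $\mathcal G'$ with at most $d=\lfloor e(k+1)(2e/\rho)^k\rfloor$ distinct rows. Assign probability $p$ to the triples of $\mathcal G'$ and $\rho$ to all others. This score matrix has rank at most $d$.*

*A changed triple contributes at most $\ln(1/(\rho\delta))$ to the divergence, and any other triple at most $2\rho$. Hence $KL_d\le\rho n^2(2+\ln(1/(\rho\delta)))$. If $|\mathcal G^*|$ is at least a fixed fraction of $n^2$, Theorem 5 gives any desired relative accuracy for large $n$, in a dimension independent of $n$.*

## 10 EXISTING KGE METHODS AND THE SCOPE OF THE RESULTS

### 10.1 SCORING FUNCTIONS

With one relation, CP decomposition gives exactly the model of Section 2.2. RESCAL, SimplE and ComplEx with vectors of length $d$ produce score matrices of rank at most $2d$, and they can produce every matrix of rank at most $d/2$. For RESCAL, concatenate the head and tail vectors. For SimplE, set the inverse relation to zero. For ComplEx, see Trouillon et al. (2017).

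Theorem 3 therefore applies to these methods for $26\le d\le\frac12(\ln n)^{1/61}$. Theorem 4 applies for all $d\ge26$, as explained at the end of Appendix E. Neural models with a linear output layer, such as ConvE, also produce low-rank matrices. Within its range of ranks, Theorem 3 applies to them whenever they reach the likelihood of the best 13-dimensional model.

### 10.2 LOSS FUNCTIONS AND BOUNDED DOMAINS

Our lower bounds concern the full log-loss. They do not cover margin-based losses, softmax losses or negative sampling. The comparison matrices in the proofs have large entries, so a norm constraint or regularizer that keeps the likelihood far from its supremum is also not covered. Finally, the graphs are extremely large. They rule out a general guarantee and make no prediction about current benchmarks.

## 11 RELATED WORK

The closest negative result is that of Long & Servedio (2010), who show that random label noise can defeat every convex potential over linear classifiers. Their features are fixed in advance, and richer models can escape such examples (Mansour et al., 2023). Here the learner chooses the features of both heads and tails, their number, and the threshold, and the noise is one-sided.

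For link prediction, Badreddine et al. (2026) show that reproducing signs requires the sign-rank of the graph, whereas exactly reproducing distributions requires essentially its rank. Bounds on exact representation do not show that a likelihood maximizer misclassifies anything. Example 1 shows that they can coexist with accurate completion in bounded dimension. Chanpuriya et al. (2020) show that graphs of bounded degree have exact low-dimensional logistic factorizations, using the polynomial construction of Alon et al. (1985). We use that construction for the memorized scales in Theorem 4.

Among positive results, Wang et al. (2020) prove fast rates for well-specified models with positive and negative observations. Hsieh et al. (2015) treat positive-only matrix completion under a nuclear-norm bound, and Lee et al. (2024) give PAC-Bayesian bounds. Theorem 5 is included for contrast. Its proof is the standard bracketing argument for maximum likelihood (Wong & Shen, 1995), and limiting probabilities to $p$ is familiar from PU-learning (Elkan & Noto, 2008).

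Two ingredients come from communication complexity. The table of Section 6 is a variant of the matrices of small sign-rank and small discrepancy of Hatami et al. (2020). Testing agreement through a generic linear map, and then enforcing the resulting equation by a large multiple of its square, follows Göös et al. (2025). To our knowledge, the realization of arbitrary weights in Theorem 1 is new, as are Theorems 2–4.

## 12 CONCLUSIONS

Exact representability in constant dimension does not imply that log-loss can complete a knowledge graph, however many dimensions it is given. The approximation term of Kuželka & Wang (2019) therefore cannot be replaced by an assumption on expressiveness. It does disappear under that assumption if the probabilities are capped. We have not optimized the constant 13. We also do not know whether Theorem 3, which allows all thresholds, extends to dimensions polynomial in $n$.

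## A USEFUL INEQUALITIES

We use the following standard results.

**Lemma 6** (Pinsker). *$\mathrm{kl}(a\|b)\ge2(a-b)^2$.*

**Lemma 7** (Chernoff). *A binomial random variable with mean $u$ is smaller than $u/2$ with probability at most $e^{-u/8}$.*

**Lemma 8** (Warren, 1968; Pollack & Roy, 1993). *A list of $R\ge V$ real polynomials of degree at most 2 in $V$ variables takes at most $(16eR/V)^V$ sign patterns in $\{-,0,+\}^R$. Hence, for any $R$, it takes at most $(16e(1+R/V))^V$.*

**Lemma 9** (Turán). *A graph with $r\ge1$ vertices and at most $E$ edges has an independent set of size at least $r^2/(r+2E)$.*

**Lemma 10** (Haussler, 1995). *Let $0<\rho<1$. A family of subsets of $[n]$ with VC dimension at most $k$ has a subfamily of size at most $e(k+1)(2e/\rho)^k$ such that every member of the family is within Hamming distance $\rho n$ of a member of the subfamily.*

## B PROOF OF THEOREM 1

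*Proof.* The pair $(h_i(\omega),t_j(\omega))$ reveals every entry of $\omega$ except $\omega_{ij}$, on which it does not depend. So the map $\Omega\to I_{ij}$ is exactly $q_{ij}$-to-one, which gives property 1. Given a head of type $i$, its partners of type $j$ correspond to the choices of the entries $(i,b)$ with $b\ne j$. This gives property 2.

For property 3, note that $(h,t)\in I$ if and only if $h_{ab}=t_{ab}$ for all $a\ne i$ and $b\ne j$. Choose real numbers $c_{ab}$ that are linearly independent over $\mathbb Q$. The condition is then equivalent to the vanishing of

$$f=\sum_{a\ne i,\ b\ne j}(a-i)(b-j)\,c_{ab}\,(h_{ab}-t_{ab}).$$

In the part involving $h$ we may include the terms with $b=j$, since their coefficient is zero. In the part involving $t$ we may likewise include the terms with $a=i$. Thus $f=u_0-ju_1-v_0+iv_1$, where

$$u_0=\sum_{a\ne i,\ b}(a-i)\,b\,c_{ab}h_{ab},\qquad u_1=\sum_{a\ne i,\ b}(a-i)\,c_{ab}h_{ab},$$

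$$v_0=\sum_{a,\ b\ne j}a\,(b-j)\,c_{ab}t_{ab},\qquad v_1=\sum_{a,\ b\ne j}(b-j)\,c_{ab}t_{ab}.$$

The first two quantities depend only on $h$, and the last two only on $t$. $\square$

## C PROOF OF THEOREM 2

We begin with three lemmas. The first lets us pass from unbounded to bounded scores.

**Lemma 11.** *Let $T>0$. Suppose that a matrix of rank at most $d$ has at most $E$ entries of absolute value greater than $T$. Then one can delete at most $d+\sqrt{2dE}$ rows, and as many columns, so that all remaining entries have absolute value at most $dT$.*

*Proof.* Take a maximal set of entries of absolute value greater than $dT$ that lie in distinct rows and distinct columns. Let $r$ be its size. By maximality, it suffices to delete these rows and columns.

Arrange the chosen entries on the diagonal of an $r\times r$ submatrix. Join two indices $a\ne b$ if entry $(a,b)$ or entry $(b,a)$ exceeds $T$ in absolute value. This graph has at most $E$ edges. An independent set of size $d+1$ would give a strictly diagonally dominant, hence invertible, submatrix of order $d+1$. So none exists, and Lemma 9 gives $r^2\le d(r+2E)$. It follows that $r\le d+\sqrt{2dE}$. $\square$

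Let $\Delta$ be the $N^3\times4N^3$ matrix that equals $1$ on the rim of one class, $-1$ on its holes and $0$ elsewhere. It is the same for both classes.

**Lemma 12.** *$\|\Delta\|\le22N^{7/4}$.*

*Proof.* Let $\chi=\mathbb 1_{(-N,0]}-\mathbb 1_{[1,N]}$ on $\mathbb Z$. Then $\Delta$ is a submatrix of the operator on $\ell^2([N]\times\mathbb Z)$ with kernel $\chi(xy+x'-y')$. The Fourier transform in the second coordinate gives

$$\|\Delta\|\le\sup_{|\zeta|\le1/2}|\widehat\chi(\zeta)|\,\|E_\zeta\|,\qquad E_\zeta=\big(e^{2\pi\mathrm i\zeta xy}\big)_{x,y\in[N]} .$$

We have $\widehat\chi(0)=0$. For $\zeta\ne0$ put $u=N|\zeta|$. Since $|\widehat\chi(\zeta)|=|1-e^{2\pi\mathrm i\zeta N}|\cdot|\sum_{z=1}^Ne^{2\pi\mathrm i\zeta z}|$, we get

$$|\widehat\chi(\zeta)|\le N\min\{1/u,\ 2\pi u\}.$$

Split the rows of $E_\zeta$ into at most $2u+1$ intervals, each of diameter at most $1/(2|\zeta|)$. Distinct rows $x,\tilde x$ in one interval have an inner product of modulus at most $1/(2|\zeta||x-\tilde x|)$. The Gram matrix of an interval therefore has absolute row sums at most $N+(1+\ln N)/|\zeta|$. Summing over the intervals,

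$$\|E_\zeta\|^2\le N(1+\ln N)(2u+1)(1+1/u).$$

Considering $u\le1$ and $u\ge1$ separately gives $\min\{1/u,2\pi u\}^2(2u+1)(1+1/u)\le24\pi^2$. Hence

$$\|\Delta\|^2\le24\pi^2N^3(1+\ln N)\le48\pi^2N^{7/2}.\qquad\square$$

**Lemma 13.** *Let $Z$ be supported on the rim of one class, with independent mean-zero entries in $[-1,1]$. Then $\mathbb E\|Z\|\le2N^{7/4}$.*

*Proof.* We have $\|Z\|^4\le\operatorname{tr}(ZZ^\top)^2=\sum Z_{ij}Z_{i'j}Z_{i'j'}Z_{ij'}$. A term has nonzero expectation only if $i=i'$ or $j=j'$. There are $N^5$ rim cells, with at most $N^2$ in any row or column. So $\mathbb E\|Z\|^4\le2N^7$. $\square$

*Proof of Theorem 2.* Put $\mu_{ij}=w_{ij}/N^5$, so that $\sum\mu_{ij}\le5K$. Let

$$\Lambda=1+\max_s|\theta_s|,\qquad M=5K(\Lambda+1),\qquad \bar p=\min\{p,\delta\}.$$

Then $\ell(y,\theta_s)\le\Lambda$ for $y\in\{0,1\}$. Choose $J\ge K$ and $c\in(0,1)$, independently of $d$ and $N$, so that

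$$(\Lambda+1)\big(1/J+10K\sqrt{6c}\big)\le\eta/2 .$$

Set $\beta=c/d$ and $T=16JM/(\bar p\beta)$. We take $C\ge4/c$, so that $N\ge4/\beta$.

Fix $\omega\in\Omega$, and write $Y_{ij}$ and $\Psi_{ij}$ for the entries at $(h_i(\omega),t_j(\omega))$. The $Y_{ij}$ are zero on holes and independent Bernoulli($p$) variables elsewhere. Let $\mathbb 1_{ij}$ indicate that the corresponding triple is in $\mathcal B(\Psi)$. We will find $\xi_\omega\ge0$, independent of $\Psi$ and with $\mathbb E[\xi_\omega]\le\eta$, such that

$$\sum_{i,j}\mu_{ij}\big[\ell(Y_{ij},\Psi_{ij})-\ell(Y_{ij},\theta_{s(j)})-\kappa\mathbb 1_{ij}\big]\ge-\xi_\omega. \tag{1}$$

Since $1/q_{ij}=\mu_{ij}m/|\Omega|$, Theorem 1 then gives the result with $\xi$ equal to the average of the $\xi_\omega$.

**Step 1: typical samples.** Consider all sets of the form

$$U=\{\text{background cells with }X_{ij}>T\},$$

where $X$ is an $N^3\times8N^3$ matrix of rank at most $d$. Such a matrix has a factorization with $9dN^3$ variables. By Lemma 8 there are at most $(16e(1+N^3))^{9dN^3}$ of these sets.

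Call $Y$ *typical* if every such $U$ with $|U|\ge\beta N^6$ contains at least $\bar p\beta N^6/2$ cells with $Y_{ij}=0$, and at least as many with $Y_{ij}=1$. By Lemma 7,

$$\Pr[Y\text{ is not typical}]\le2\big(16e(1+N^3)\big)^{9dN^3}e^{-\bar pcN^6/(8d)}. \tag{2}$$

The left side of (1) is always at least $-M$. It is nonnegative if $\sum\mu_{ij}\ell(Y_{ij},\Psi_{ij})\ge M$. From now on we assume that $Y$ is typical and that this weighted loss is less than $M$.

**Step 2: bounding the scores.** Suppose that at least $\beta N^6$ background cells had $\Psi_{ij}>T$. Since $\ell(0,\psi)\ge\psi$, the weighted loss would be at least

$$\frac{\bar p\beta N^6}2\cdot\frac T{8N^6J}=M,$$

a contradiction. The same argument applies to cells with $\Psi_{ij}<-T$, using $X=-\Psi$ and $\ell(1,\psi)\ge-\psi$. Including the $4N^5$ rim cells and holes, at most $3\beta N^6$ cells have $|\Psi_{ij}|>T$.

By Lemma 11, we can delete at most $d+N^3\sqrt{6c}$ rows and as many columns so that all remaining scores have absolute value at most $dT$. The rim cells and holes in any one row or column have total $\mu$-weight at most $5K/N^3$. The background has total $\mu$-weight at most $1/J$. So the background and the deleted cells together contribute at least

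$$-(\Lambda+1)\big(1/J+10Kd/N^3+10K\sqrt{6c}\big) \tag{3}$$

to the left side of (1).

**Step 3: the remaining cells.** Let $\Phi_s$ be the block of class $s$ of the matrix $\Psi-\theta_s$, with the deleted rows and columns set to zero. It has rank at most $d+1$, and its entries are at most $dT+\Lambda$ in absolute value. Therefore

$$\|\Phi_s\|_*\le\sqrt{d+1}\,\|\Phi_s\|_F\le2N^3\sqrt{d+1}\,(dT+\Lambda).$$

We use the identity

$$\ell(y,\psi)-\ell(y,\theta_s)=\mathrm{kl}\big(\pi_s\|\sigma(\psi)\big)-(y-\pi_s)(\psi-\theta_s).$$

By Lemma 6, the divergence is at least $\kappa\mathbb 1_{ij}$ on each remaining cell. Only the linear term is left to bound.

Let $a_s\le1$ be the weight of a rim cell of class $s$, so that a hole has weight $a_sK_s$. Let $Z_s$ equal $Y-p$ on the rim of class $s$ and zero elsewhere. Since $p-\pi_s=K_s\pi_s$,

$$\sum_{\substack{\text{rim and holes}\\ \text{of class }s}}\mu_{ij}(Y_{ij}-\pi_s)(\Phi_s)_{ij}=\frac{a_s}{N^5}\big\langle Z_s+K_s\pi_s\Delta,\ \Phi_s\big\rangle .$$

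As $K_s\pi_s\le1$, the remaining cells contribute at least

$$-2N^{-2}\sqrt{d+1}\,(dT+\Lambda)\big(\|Z_1\|+\|Z_2\|+2\|\Delta\|\big). \tag{4}$$

**Step 4: conclusion.** Let $\xi_\omega$ be the sum of $M\cdot\mathbb 1(Y\text{ is not typical})$ and the absolute values of (3) and (4). It does not depend on $\Psi$, and (1) holds. By Lemmas 12 and 13,

$$\mathbb E[\xi_\omega]\le\frac\eta2+M\Pr[Y\text{ is not typical}]+\frac{10K(\Lambda+1)d}{N^3}+\frac{96\sqrt{d+1}\,(dT+\Lambda)}{N^{1/4}} .$$

Since $T=O(d)$, the last term is $O(d^{5/2}N^{-1/4})$. Using (2), the last three terms tend to zero as $C\to\infty$, uniformly over $d\ge1$ and $N\ge Cd^{10}$. A sufficiently large $C$ makes their sum at most $\eta/2$. $\square$

## D PROOF OF THEOREM 3

**Lemma 14.** *Let $\mathcal G^*$ be a disjoint union of gadgets with a common value of $K$, and let $I$ be the union of their incidence sets. Then $\mathcal G^*$ is representable in dimension 13. Moreover, there are matrices $\Theta_L$ of rank at most 10 that equal $\theta_{s(\tau)}$ on $I$ and tend to $-\infty$ on every other triple as $L\to\infty$.*

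*Proof.* Take the numbers from Theorem 1. In the $\nu$-th gadget, add $\nu R$ to every $u_0$ and every $v_0$, where $R$ is a large constant. Associate with each head its point $(i,x,u_0,u_1)\in\mathbb R^4$. For a tail $t$ of type $j$, corresponding to the column $(y,y',s)$ of a gadget with parameter $N$, define two affine functions of this point:

$$f_t=u_0-ju_1-v_0(t)+iv_1(t),\qquad z_t=xy+\frac{i-x}N-y' .$$

If $R$ is large enough, $f_t$ vanishes at a head $h$ exactly when $(h,t)\in I$. In that case $z_t$ is the value of $z$ at the cell below $(h,t)$.

We must also score triples in which objects appear in the wrong role. Associate with every tail a point at which none of these functions $f_t$ vanishes. When the object $t$ is a head, put $f_t\equiv1$, $z_t\equiv0$, $s(t)=1$ and use any $N$. Now $f_t$ vanishes at the point of an object $o$ exactly when $(o,t)\in I$.

For large $L$, the matrix whose column $t$ is given by

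$$\big(z_t-\tfrac12\big)\big(z_t-N-\tfrac12\big)-Lf_t^2$$

is positive exactly on $\mathcal G^*$ and negative elsewhere. Its columns lie in the span of the ten monomials of degree at most 2 in $(i,u_0,u_1)$, together with $x$, $ix$ and $x^2$. So its rank is at most 13. The matrix $\Theta_L$ with columns $\theta_{s(t)}-Lf_t^2$ uses only the first ten monomials. $\square$

**Lemma 15.** *Fix $J\ge K$. For large $N$, a gadget on $n$ objects has at least $2^{N^3}n$ triples, and $\ln n=O(N^6\ln N)$.*

*Proof.* Since every $q_{ij}\ge2$, each of the $9N^3$ types contains at most $2^{-N^3}|\Omega|$ objects. So $n\le9N^32^{-N^3}|\Omega|$. The gadget has at least $m=N^5|\Omega|/(6K)$ triples, which gives the first claim. The second follows from $|\Omega|\le(48KNJ)^{8N^6}$. $\square$

*Proof of Theorem 3.* Take

$$K=\lceil4/\varepsilon\rceil,\qquad \eta=\kappa\varepsilon^2/8,\qquad \gamma=\kappa\varepsilon/16, \tag{5}$$

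and take $J$ and $C$ from Theorem 2. Let $\mathcal G^*$ be a gadget with large $N$, and put $d=\lfloor(N/C)^{1/10}\rfloor$. Lemmas 14 and 15 give property 1. Since $6/61<1/10$, they also give $d\ge(\ln n)^{1/61}$. We have $m\le|\mathcal G^*|\le(1+\varepsilon/2)m$.

By Markov's inequality, $\xi\le\kappa\varepsilon/8$ with probability at least $1-\varepsilon$. Assume that this event holds. Letting $L\to\infty$ in Lemma 14 gives $l_{13}\le l^\circ$. For any $\Psi$ as in property 2, Theorem 2 therefore yields

$$\kappa|\mathcal B(\Psi)|\le\xi m+\gamma|\mathcal G^*|\le\kappa\varepsilon m/4 .$$

Fix a head $h$. By property 2 of Theorem 1, it has equally many triples over the rim of class 2 and over the holes of class 1. Call this number $m_h$, so that $\sum_hm_h=m$. There are two cases.

- If $\lambda_h\ge5\pi_2/4$, each of its class 2 rim triples outside $\mathcal B(\Psi)$ is a false negative.
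- Otherwise $\lambda_h<3\pi_1/4$, because $\pi_1\ge2\pi_2$. Then each of its class 1 hole triples outside $\mathcal B(\Psi)$ is a false positive.

Summing over the heads,

$$|\mathcal F|\ge m-|\mathcal B(\Psi)|\ge(1-\varepsilon/4)m\ge(1-\varepsilon)|\mathcal G^*| .\qquad\square$$

## E PROOF OF THEOREM 4

*Proof.* Use the parameters (5), the corresponding $J$ and $C$, and the constants $\Lambda$ and $M$ from Appendix C. Let $S=\lceil2(2+M/\kappa)/\varepsilon\rceil$.

**The graph.** Put $e_0=13$. For $r=1,\dots,S$, choose a gadget $\Gamma_r$ with $N\ge C(4e_{r-1})^{10}$ and with at least $\alpha$ triples per object. Lemma 15 allows this. Let $D_r$ be the largest number of true triples sharing a tail in any of $\Gamma_1,\dots,\Gamma_r$, and put $e_r=2D_r+11$. The sequence $(e_r)$ is nondecreasing.

Let $\bar m$ be a common multiple of the units $m_1,\dots,m_S$. *Layer* $r$ consists of $\bar m/m_r$ disjoint copies of $\Gamma_r$, and $\mathcal G^*$ is the disjoint union of the layers. Property 1 follows from Lemma 14. Each layer has between $\bar m$ and $2\bar m$ true triples, so $S\bar m\le|\mathcal G^*|\le2S\bar m$.

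Apply Theorem 2 with dimension $4e_{r-1}$ to each copy in layer $r$. Let $\Xi$ be the sum of the resulting terms $\xi m_r$ over all copies in all layers. Then $\mathbb E[\Xi]\le\eta S\bar m$. With probability at least $1-\varepsilon$ we have $\Xi\le\kappa\varepsilon S\bar m/8$. We assume this event, which does not depend on $d$.

**A comparison matrix.** Fix $d\ge13$, and let $k\in\{0,\dots,S\}$ be the largest index with $e_k\le d$. Write $l_r^\circ$ for the total baseline loss of layer $r$. We claim that

$$l_{e_k}\le\sum_{r>k}l_r^\circ. \tag{6}$$

Number the objects by distinct integers $\iota(o)$. Start from $\Theta_L$ and, for every tail $t$ in a layer $r\le k$, replace column $t$ by

$$o\ \longmapsto\ L\Big(\frac12-\prod_{h:\,(h,t)\in\widehat{\mathcal G}}\big(\iota(o)-\iota(h)\big)^2\Big).$$

This column equals $L/2$ on observed triples and is at most $-L/2$ elsewhere, so its loss tends to zero as $L\to\infty$. It is a polynomial in $\iota(o)$ of degree at most $2D_k$. The modified matrix thus has rank at most $(2D_k+1)+10=e_k$ if $k\ge1$, and at most 10 if $k=0$. This proves (6).

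**Counting the recovered facts.** Let $\Psi$ be a $\gamma$-maximizer in dimension $d$. Then $l(\Psi)\le l_{e_k}+\gamma|\mathcal G^*|$. For $r\ge k+2$, the rank of $\Psi$ is at most $4e_{k+1}\le4e_{r-1}$, so Theorem 2 applies to layer $r$.

Let $l_{\le k}(\Psi)$ be the loss on the true triples of layers $1,\dots,k$. Let $\mathcal B_r$ be the union of the sets $\mathcal B(\Psi)$ over the copies in layer $r$. Since all losses are nonnegative,

$$l(\Psi)\ge l_{\le k}(\Psi)+\sum_{r\ge k+2}\big(l_r^\circ+\kappa|\mathcal B_r|\big)-\Xi .$$

If layer $k+1$ exists, then $l^\circ_{k+1}\le5K\Lambda\bar m\le M\bar m$. Comparing with (6) gives

$$l_{\le k}(\Psi)+\kappa\sum_{r\ge k+2}|\mathcal B_r|\le M\bar m+\gamma|\mathcal G^*|+\Xi\le M\bar m+\frac{\kappa\varepsilon S\bar m}4. \tag{7}$$

Now consider a missing triple $\tau$ with $\sigma(\Psi_\tau)\ge\varepsilon$. It falls into one of four cases.

- It lies in a layer $r\le k$. It then contributes $-\ln(1-\sigma(\Psi_\tau))\ge\varepsilon\ge\kappa$ to $l_{\le k}(\Psi)$.
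- It lies over a rim cell in a layer $r\ge k+2$. It then belongs to $\mathcal B_r$, because $\varepsilon\ge4/K>5\pi_s/4$.
- It lies over a background cell. There are at most $S\bar m/J\le\varepsilon S\bar m/4$ such triples.
- It lies in layer $k+1$, which has at most $2\bar m$ true triples.

By (7), the number of these missing triples is at most

$$(M/\kappa+2)\bar m+\varepsilon S\bar m/2\le\varepsilon S\bar m\le\varepsilon|\mathcal G^*| .\qquad\square$$

The proof used only that $l(\Psi)\le l_{e_k}+\gamma|\mathcal G^*|$ and, when $k<S$, that $\operatorname{rank}\Psi\le4e_{k+1}$. For RESCAL, SimplE and ComplEx with vectors of length $d\ge26$, both conditions hold if $k$ is the largest index with $2e_k\le d$.

## F PROOF OF THEOREM 5

*Proof.* Put $V=2dn$, $G=|\mathcal G^*|$ and $\zeta=V/(V+G)$. Partition $[0,1)$ into half-open intervals using the multiples of $\zeta$ and the point $p/2$. There are at most $G/V+2$ interior cut points.

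For $\tau\in\mathcal G^*$, let $[g_\tau^-,g_\tau^+)$ be the interval containing $\phi(\Psi_\tau)$. We call the list of these intervals the *rounding* of $\Psi$. For a cut point $g$, the condition $\phi(\Psi_\tau)\ge g$ is either impossible or equivalent to $\Psi_\tau\ge\sigma^{-1}(g)$. By Lemma 8, matrices of rank at most $d$ have at most

$$\mathcal N=\big(16e(1+G/V)^2\big)^V$$

roundings. A rounding determines the number $FN$ of false negatives, since these are the triples with $g^+_\tau\le p/2$.

For a fixed rounding, define

$$W=\sum_{\tau\in\mathcal G^*}\Big[Y_\tau\ln\frac{g_\tau^+}p+(1-Y_\tau)\ln\frac{1-g_\tau^-}\delta\Big].$$

The factor that $\tau$ contributes to $\mathbb E[e^{W/2}]$ is

$$\sqrt{pg_\tau^+}+\sqrt{\delta(1-g_\tau^-)}\le1+\frac\zeta2-\frac12\Big(\sqrt p-\sqrt{g_\tau^+}\Big)^2 .$$

For a false negative, the subtracted term is at least $p(1-1/\sqrt2)^2/2\ge p/24$. Hence $\mathbb E[e^{W/2+pFN/24}]\le e^{\zeta G/2}\le e^{V/2}$. Summing over the roundings and applying Jensen's inequality,

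$$\mathbb E\Big[\max_{\text{roundings}}\Big(\frac W2+\frac p{24}FN\Big)\Big]\le\ln\mathcal N+\frac V2. \tag{8}$$

Triples outside $\mathcal G^*$ are never observed. Each of them lowers the log-likelihood, and each of the $FP$ false positives lowers it by at least $p/2$. So, for the rounding of $\widehat\Psi$,

$$\ln\frac{Q_{\widehat\Psi}(\widehat{\mathcal G})}{P(\widehat{\mathcal G})}\le W-\frac p2FP .$$

Comparing $\widehat\Psi$ with any fixed matrix of rank at most $d$ shows that the left side has expectation at least $-KL_d-1$. Together with (8), this gives

$$\mathbb E\Big[\frac p{24}FN+\frac p4FP\Big]\le\ln\mathcal N+\frac V2+\frac{KL_d+1}2,$$

which implies the stated bound.

Finally, suppose that $\Psi$ represents $\mathcal G^*$ and that $\phi$ is capped. As $L\to\infty$, the probabilities $\phi(L\Psi_\tau)$ tend to $p$ on $\mathcal G^*$ and to $0$ elsewhere. Hence $KL_d=0$. $\square$
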